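\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{assumptionp}{Assumption}
\renewcommand{\theassumptionp}{5$'$}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\cA}{\mathcal{A}}
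\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\yk}{\mathbf{y}^{(k)}}
\newcommand{\yn}{\mathbf{y}^{(k+1)}}
\newcommand{\yh}{\hat{\mathbf{y}}^{(k)}}
\newcommand{\yb}{\bar{\mathbf{y}}}
\newcommand{\dk}{\mathbf{d}^{(k)}}
\newcommand{\gk}{\gamma^{(k)}}

\begin{document}
\title{A Short Convergence Proof for Primal and Dual Decomposition Algorithms for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhai, Cui, and Tsang recently proved a local convergence theorem for primal decomposition of nonconvex problems, together with a dual counterpart. If the iterates stay near a nondegenerate stationary point, then stationary points of the subproblems suffice to reach a stationary point of the original problem. Their proof delegates the convergence analysis to a general theorem on successive convex approximation. We give a short, self-contained proof that uses only calculus, the implicit function theorem, and one separation argument. A single test point shows that the search directions are bounded away from zero near a nonstationary point. A path length estimate then shows that no such point is a limit point. The proof yields stationarity of every limit point without the extra compactness and Lipschitz conditions previously imposed for that purpose. We also make the role of strict complementarity explicit and show by example that it cannot be omitted.
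\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} large optimization problems split into small independent pieces once a few variables are fixed or a few constraints are relaxed. Decomposition algorithms solve these pieces in parallel and let a master problem adjust the fixed variables or the prices of the relaxed constraints. The approach goes back to Dantzig and Wolfe \cite{DW} and Benders \cite{Benders}, and it is well understood for convex problems \cite{PC}.

A nonconvex subproblem can usually be solved only to stationarity, so the master objective has to be defined along a local branch of stationary points. Such branches are the subject of classical sensitivity analysis \cite{Fiacco}, and they are used for decomposition in \cite{DN,LLWW}. Zhai, Cui, and Tsang \cite{ZCT} combine them with Successive Convex Approximation (SCA). They obtain a Primal Decomposition Method and Algorithm (PD-M and PD-A) and a Dual Decomposition Method and Algorithm (DD-M and DD-A), all of which admit nonlinear coupling equalities. Their main result is the local convergence of PD-A \cite[Theorem~2]{ZCT}.

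The proof in \cite{ZCT} constructs the branch, differentiates the master objective, extends that objective to the whole domain, and invokes the SCA theorem of Scutari, Facchinei, and Lampariello \cite[Theorem~2]{SFL}. Most of the difficulty lies in this last theorem, whose authors describe its proof as quite involved. For diminishing step sizes it gives one stationary limit point, and it covers all limit points under further compactness and Lipschitz conditions. Later analyses of more general schemes need similar conditions. The one in \cite{FKLS} uses the continuity of the solution map of the convex approximate problems and the local boundedness of their multipliers, and it uses H\"older continuity of that map to cover all limit points. The one in \cite{LLK} assumes square-summable step sizes and approximate functions with Lipschitz dependence on the iterate.

This paper shows that no sensitivity analysis of the convex approximate problems is needed. The contributions are the following.

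1) We prove \cite[Theorem~2]{ZCT} without using any result of \cite{ZCT} or \cite{SFL}. The SCA theorem is replaced by the three short steps of Appendix~\ref{app:master}, and the master gradient comes from one use of the chain rule. The dual results \cite[Theorems~3 and~4]{ZCT} follow from the same lemmas.

2) The proof gives a stronger statement. Every limit point is stationary without the extra conditions of \cite[Theorem~2.1]{ZCT}, and the Lipschitz assumptions on the master gradients \cite[Assumptions~6 and~13]{ZCT} are unnecessary.

3) We clarify the nondegeneracy hypothesis \cite[Assumption~5$'$]{ZCT}, which can be read in two ways. Read as printed, it implies our hypothesis, so our theorem contains the printed one. Read with the active set held fixed, it must be accompanied by strict complementarity. We prove the theorem in that form and show that it is false otherwise.

Section~\ref{sec:pre} fixes the terminology. Sections~\ref{sec:primal} and~\ref{sec:dual} state the primal and dual results, with theorems numbered as in \cite{ZCT}. Section~\ref{sec:comp} compares hypotheses and proofs and credits the ideas we use. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:con} concludes. The Appendix contains the proofs.

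\textbf{Notation}: We write $\cI\triangleq\{1,\dots,I\}$. The norm is Euclidean, $\preceq$ and $\prec$ are componentwise, $\odot$ is the componentwise product, and $\langle\bx\rangle_j$ is the $j$-th coordinate of $\bx$. The gradient of a vector function is its transposed Jacobian. For an approximate function $F(\bu;\by)$, the symbol $\nabla F$ refers to the first argument.

\textbf{General Statements}: Any group of functional constraints may be absent. Algorithms run for infinitely many iterations, and a limit point is the limit of a subsequence.

\section{Preliminaries}\label{sec:pre}

Let $\cX$ be nonempty, closed, and convex. For $C^1$ functions $f,\bg,\bh$ and a parameter $\bth$, consider
\begin{align*}
\cP(\bth):\ \min_{\bx\in\cX}\ &f(\bx,\bth)\\
\text{s.t. }\ &\bg(\bx,\bth)\preceq\zero,\quad \bh(\bx,\bth)=\zero.
\end{align*}
Put $\bw\triangleq(\bx,\bmu,\bla)$ and
\[
L(\bw,\bth)\triangleq f(\bx,\bth)+\bmu^T\bg(\bx,\bth)+\bla^T\bh(\bx,\bth).
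\]

\begin{definition}[Stationary Points]
We call $\bw$ a Karush-Kuhn-Tucker (KKT) triple of $\cP(\bth)$, and $\bx$ a stationary point, if $\bx$ is feasible and
\begin{gather}
\nabla_{\bx}L(\bw,\bth)^T(\bx'-\bx)\ge0\quad\forall\bx'\in\cX,\label{eq:kkt1}\\
\bmu\succeq\zero,\qquad \bmu\odot\bg(\bx,\bth)=\zero.\label{eq:kkt2}
\end{gather}
\end{definition}

For $\bx\in\operatorname{int}(\cX)$, condition \eqref{eq:kkt1} says that $\nabla_{\bx}L(\bw,\bth)=\zero$.

\begin{definition}[Regular Points]
A feasible $\bx$ is regular if \eqref{eq:kkt1} and \eqref{eq:kkt2}, with $f$ replaced by $0$, force $\bmu=\zero$ and $\bla=\zero$. This is the Mangasarian-Fromovitz condition.
\end{definition}

\begin{definition}[Nondegenerate KKT Triples]\label{def:nd}
Let $f,\bg,\bh$ be $C^2$, and let $\bw^\ddagger$ be a KKT triple of $\cP(\bth^\ddagger)$ with $\bx^\ddagger\in\operatorname{int}(\cX)$. Fix the active set $\cA\triangleq\{j:\langle\bg(\bx^\ddagger,\bth^\ddagger)\rangle_j=0\}$ and define the KKT function
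\begin{equation}\label{eq:k}
\bk(\bw,\bth)\triangleq\big(\nabla_{\bx}L,\ (\langle\bg\rangle_j)_{j\in\cA},\ (\langle\bmu\rangle_j)_{j\notin\cA},\ \bh\big).
\end{equation}
The triple $\bw^\ddagger$ is nondegenerate if
\begin{enumerate}
\item $\nabla_{\bw}\bk(\bw^\ddagger,\bth^\ddagger)$ is invertible;
\item $\langle\bmu^\ddagger\rangle_j>0$ for all $j\in\cA$ (strict complementarity).
\end{enumerate}
\end{definition}

Both master problems below have the form
\begin{equation}\label{eq:master}
\min_{\by\in\cY}\ \phi(\by)\quad\text{s.t. }\ \bg_0(\by)\preceq\zero,
\end{equation}
where $\cY$ is nonempty, closed, and convex, and $\bg_0$ is $C^1$ near $\cY$. The next three assumptions are taken from \cite{ZCT,SFL}, omitting the parts we do not use.

\begin{assumption}\label{as:reg}
The master problem is regular at each of its feasible points.\footnote{In \cite{ZCT}, regularity is assumed for every problem. Regularity of the original problem alone would also suffice here. At a feasible $(\bx,\by)$, it gives regularity of $\by$ for \eqref{eq:master} when the subproblem multipliers are set to zero.}
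\end{assumption}

\begin{assumption}[Approximate Function $F$ of $\phi$ on $\cK\subseteq\cY$]\label{as:F}
There is $c>0$ such that, for each $\by\in\cK$, the function $F(\cdot;\by)$ is $C^1$ near $\cY$ and
\begin{enumerate}
\item $(\nabla F(\bu;\by)-\nabla F(\bu';\by))^T(\bu-\bu')\ge c\|\bu-\bu'\|^2$ for all $\bu,\bu'\in\cY$;
\item $\nabla F(\by;\by)=\nabla\phi(\by)$.
\end{enumerate}
Moreover, $\nabla F$ is continuous on $\cY\times\cK$.
\end{assumption}

\begin{assumption}[Approximate Function $\bG_0$ of $\bg_0$]\label{as:G}
The function $\bG_0$ is continuous on $\cY\times\cY$, and for each $\by\in\cY$,
\begin{enumerate}
\item $\bG_0(\cdot;\by)$ is convex and $\bG_0(\cdot;\by)\succeq\bg_0$ on $\cY$;
\item $\bG_0(\by;\by)=\bg_0(\by)$ and $\nabla\bG_0(\by;\by)=\nabla\bg_0(\by)$.
\end{enumerate}
\end{assumption}

Step sizes always satisfy
\begin{equation}\label{eq:step}
\gk\in(0,1],\qquad\gk\to0,\qquad\textstyle\sum_k\gk=\infty.
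\end{equation}

Beyond elementary calculus, we use two textbook facts.

\begin{fact}[Implicit Function Theorem]\label{f:ift}
Let $\bk$ be $C^1$ on an open set $\mathcal{O}$ containing $(\bw^\ddagger,\bth^\ddagger)$. Suppose that $\bk$ vanishes and $\nabla_{\bw}\bk$ is invertible at this point. Then there are open sets $\cW\ni\bw^\ddagger$ and $\cN\ni\bth^\ddagger$ with $\cW\times\cN\subseteq\mathcal{O}$, and a $C^1$ map $\bW:\cN\to\cW$, such that $\bW(\bth)$ is the only zero of $\bk(\cdot,\bth)$ in $\cW$ for each $\bth\in\cN$.
\end{fact}

\begin{fact}[Convex Alternative {\cite{FGH}}]\label{f:alt}
Let $\psi_0,\dots,\psi_r$ be real convex functions on a nonempty convex set $\cY$. If no point of $\cY$ makes all of them negative, then $\sum_j\alpha_j\psi_j\ge0$ on $\cY$ for some $\alpha_j\ge0$, not all zero.
\end{fact}

\section{Primal Decomposition}\label{sec:primal}

This section recalls PD-M and PD-A from \cite{ZCT} and states the main theorem.

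\subsection{Problem Formulation}

The problem with coupling variable $\by$ is
\begin{align*}
\cP^{pd}:\ \min_{\bx,\by}\ &f_0(\by)+\sum_{i\in\cI}f_i(\bx_i,\by)\\
\text{s.t. }\ &\bg_i(\bx_i,\by)\preceq\zero,\ \ \bh_i(\bx_i,\by)=\zero,\ \ i\in\cI,\\
&\bx_i\in\cX_i,\ \ i\in\cI,\\
&\bg_0(\by)\preceq\zero,\ \ \by\in\cY.
\end{align*}
In \cite{ZCT}, the inequalities of block $i$ that involve $\by$ are listed separately from those that do not. We stack both kinds in $\bg_i$.

\begin{assumption}[Assumptions on $\cP^{pd}$]\label{as:p}
The sets $\cX_i$ and $\cY$ are nonempty, closed, and convex, and lie in open sets $\mathcal{U}_i$ and $\mathcal{V}$. The functions $f_i,\bg_i,\bh_i$, $i\in\cI$, are $C^1$ on $\mathcal{U}_i\times\mathcal{V}$. The functions $f_0,\bg_0$ are $C^1$ on $\mathcal{V}$, and $\nabla f_0$ is Lipschitz on $\cY$.
\end{assumption}

Fixing $\by$ leaves one subproblem for each $i\in\cI$:
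\begin{align*}
\cP^{pd}_{sub,i}(\by):\ \min_{\bx_i\in\cX_i}\ &f_i(\bx_i,\by)\\
\text{s.t. }\ &\bg_i(\bx_i,\by)\preceq\zero,\quad\bh_i(\bx_i,\by)=\zero.
\end{align*}
We denote its Lagrangian by $L_i(\bw_i,\by)$, where $\bw_i=(\bx_i,\bmu_i,\bla_i)$.

\subsection{PD-M and Its Theoretical Analysis}

PD-M works with a branch of stationary points of each subproblem.

\begin{assumption}\label{as:branch}
There are an open set $\cN\subseteq\mathcal{V}$ and $C^1$ maps $\bW_i=(\bX_i,\mathbf{M}_i,\boldsymbol{\Lambda}_i)$ on $\cN$, $i\in\cI$, such that for each $\by\in\cN$, $\bW_i(\by)$ is a KKT triple of $\cP^{pd}_{sub,i}(\by)$ and $\bX_i(\by)\in\operatorname{int}(\cX_i)$.
\end{assumption}

On $\cN$, put $\bX\triangleq(\bX_1,\dots,\bX_I)$, $f_i^\dagger(\by)\triangleq f_i(\bX_i(\by),\by)$, and $f_{\cI}^\dagger\triangleq\sum_{i\in\cI}f_i^\dagger$. The master problem $\cP^{pd,\dagger}_{mas}$ is \eqref{eq:master} with $\phi=f^\dagger\triangleq f_0+f^\dagger_{\cI}$. A branch exists under the following condition at a single point.

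\begin{assumptionp}\label{as:nd}
The functions $f_i,\bg_i,\bh_i$, $i\in\cI$, are $C^2$. Problem $\cP^{pd}$ has a stationary point $(\bx^\ddagger,\by^\ddagger)$ with multipliers such that each $\bw_i^\ddagger=(\bx_i^\ddagger,\bmu_i^\ddagger,\bla_i^\ddagger)$ is a nondegenerate KKT triple of $\cP^{pd}_{sub,i}(\by^\ddagger)$.
\end{assumptionp}

\begin{lemma}\label{lem:branch}
For each $i\in\cI$, let $f_i,\bg_i,\bh_i$ be $C^2$ and let $\bw_i^\ddagger$ be a nondegenerate KKT triple of $\cP^{pd}_{sub,i}(\by^\ddagger)$. Then there are open sets $\cN\ni\by^\ddagger$ and $\cW_i\ni\bw_i^\ddagger$ such that
\begin{enumerate}
\item Assumption~\ref{as:branch} holds on $\cN$;
\item for $\by\in\cN$, the only KKT triple of $\cP^{pd}_{sub,i}(\by)$ in $\cW_i$ is $\bW_i(\by)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:branch}.
\end{IEEEproof}

\begin{theorem}\label{thm:1}
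Let Assumptions~\ref{as:p} and~\ref{as:branch} (or~\ref{as:nd}) hold.
\begin{enumerate}
\item Each $f_i^\dagger$ is $C^1$ on $\cN$, and
\begin{equation}\label{eq:grad}
\nabla f_i^\dagger(\by)=\nabla_{\by}L_i(\bW_i(\by),\by).
\end{equation}
\item If $\yb\in\cN$ is stationary for $\cP^{pd,\dagger}_{mas}$, then $(\bX(\yb),\yb)$ is stationary for $\cP^{pd}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:thm1}.
\end{IEEEproof}

\subsection{PD-A and Its Local Convergence Analysis}

An SCA step for \eqref{eq:master} is
\begin{equation}\label{eq:sca}
\begin{aligned}
\cC^{(k)}&\triangleq\{\bu\in\cY:\bG_0(\bu;\yk)\preceq\zero\},\\
\yh&\triangleq\operatorname*{arg\,min}_{\bu\in\cC^{(k)}}F(\bu;\yk),\\
\yn&=\yk+\gk\dk,\qquad\dk\triangleq\yh-\yk.
\end{aligned}
\end{equation}
PD-A, shown as Algorithm~\ref{alg:pd}, takes such steps using the right side of \eqref{eq:grad}, evaluated at whatever KKT triples the subproblem solvers return. It uses a constant $\tau\ge0$ and an approximate function $F_0$ of $f_0$ that satisfies Assumption~\ref{as:F} with $\cK=\cY$.\footnote{As in \cite{ZCT}, $F_0$ may be merely convex when $\tau>0$. The proof is the same. The safeguard of \cite{ZCT} against infeasible subproblems is omitted, since it is never triggered in $\cN$.}

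\begin{algorithm}[t]
\caption{PD-A \cite{ZCT}}\label{alg:pd}
\begin{algorithmic}[1]\small
\STATE Choose $\by^{(0)}\in\cY$ with $\bg_0(\by^{(0)})\preceq\zero$, and step sizes as in \eqref{eq:step}.
\FOR{$k=0,1,\dots$}
\STATE For each $i\in\cI$, find any KKT triple $\bw_i^{(k)}=(\bx_i^{(k)},\bmu_i^{(k)},\bla_i^{(k)})$ of $\cP^{pd}_{sub,i}(\yk)$.
\STATE Put $\mathbf{p}^{(k)}=\sum_{i\in\cI}\nabla_{\by}L_i(\bw_i^{(k)},\yk)$.
\STATE Let $\yh$ be the minimizer over $\bu\in\cC^{(k)}$ of
\[
F_0(\bu;\yk)+(\bu-\yk)^T\mathbf{p}^{(k)}+\tfrac{\tau}{2}\|\bu-\yk\|^2.
\]
\STATE Put $\yn=\yk+\gk(\yh-\yk)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma takes the place of \cite[Theorem~2]{SFL}. It needs $\phi$ only near the iterates.

\begin{lemma}\label{lem:master}
Let $\cK\subseteq\cY$ be compact and convex. Let $\phi$ be $C^1$ near $\cK$, with $\nabla\phi$ Lipschitz on $\cK$, and let Assumptions~\ref{as:F} and~\ref{as:G} hold. Suppose that $\{\yk\}\subseteq\cK$ starts at a feasible point of \eqref{eq:master} and obeys \eqref{eq:step} and \eqref{eq:sca}. Then $\|\yn-\yk\|\to0$, every limit point is feasible, and every regular limit point is stationary for \eqref{eq:master}.
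\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:master}.
\end{IEEEproof}

The main theorem follows by applying Lemma~\ref{lem:master} to $f^\dagger$.

\begin{theorem}\label{thm:2}
Let Assumptions~\ref{as:reg}--\ref{as:p} and~\ref{as:nd} hold. There are a closed ball $\cB$ of positive radius centered at $\by^\ddagger$ and neighborhoods $\cW_i$ of $\bw_i^\ddagger$, independent of the run, with the following property. If a run of Algorithm~\ref{alg:pd} has $\yk\in\cB$ and $\bw_i^{(k)}\in\cW_i$ for all $i$ and $k$, then:
\begin{enumerate}
\item The sequence $\{\yk\}$ has a limit point, each of its limit points is stationary for $\cP^{pd,\dagger}_{mas}$, and $\|\yn-\yk\|\to0$.
\item Along any subsequence on which $\yk\to\yb$, each $\bx_i^{(k)}$ converges to a point $\bar{\bx}_i\in\operatorname{int}(\cX_i)$, and $(\bar{\bx}_1,\dots,\bar{\bx}_I,\yb)$ is stationary for $\cP^{pd}$.
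\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:thm2}.
\end{IEEEproof}

Each $\cW_i$ contains a product of neighborhoods of $\bx_i^\ddagger$ and of its multipliers, which is the form used in \cite{ZCT}. Nondegeneracy enters the proof only through the two conclusions of Lemma~\ref{lem:branch}. The theorem therefore also holds at a degenerate point whenever those conclusions do.

\section{Dual Decomposition}\label{sec:dual}

This section obtains the dual results by treating the prices as the coupling variable.

\subsection{Problem Formulation}

With $C^1$ data and nonempty closed convex sets $\cX_i$, consider
\begin{align*}
\cP^{dd}:\ \min_{\bx}\ &\sum_{i\in\cI}f_i(\bx_i)\\
\text{s.t. }\ &\sum_{i\in\cI}\tilde{\bg}_i(\bx_i)\preceq\zero,\quad\sum_{i\in\cI}\tilde{\bh}_i(\bx_i)=\zero,\\
&\bg_i(\bx_i)\preceq\zero,\ \ \bx_i\in\cX_i,\ \ i\in\cI.
\end{align*}
Put $\ba_i\triangleq(\tilde{\bg}_i,\tilde{\bh}_i)$. Let $\bth=(\tilde{\bmu},\tilde{\bla})$ collect the multipliers of the coupling constraints, which range over $\Theta\triangleq\mathbb{R}_+^{\tilde r}\times\mathbb{R}^{\tilde m}$. The subproblems
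\begin{align*}
\cP^{dd}_{sub,i}(\bth):\ \min_{\bx_i\in\cX_i}\ &f_i(\bx_i)+\bth^T\ba_i(\bx_i)\\
\text{s.t. }\ &\bg_i(\bx_i)\preceq\zero
\end{align*}
make sense for all $\bth\in\mathbb{R}^{\tilde r+\tilde m}$. They are instances of $\cP^{pd}_{sub,i}(\by)$ with $\by=\bth$, so Assumption~\ref{as:branch}, Lemma~\ref{lem:branch}, and Theorem~\ref{thm:1}.1 apply to them.

\subsection{DD-M and Its Theoretical Analysis}

Given a branch as in Assumption~\ref{as:branch}, the master problem $\cP^{dd,\dagger}_{mas}$ maximizes
\[
q^\dagger(\bth)\triangleq\sum_{i\in\cI}\big(f_i(\bX_i(\bth))+\bth^T\ba_i(\bX_i(\bth))\big)
\]
subject to $\bth\in\Theta$. This is \eqref{eq:master} with $\phi=-q^\dagger$, $\cY=\Theta$, and no $\bg_0$.

\begin{theorem}\label{thm:3}
Let the subproblems $\cP^{dd}_{sub,i}$ satisfy Assumption~\ref{as:branch} (or the hypotheses of Lemma~\ref{lem:branch}).
\begin{enumerate}
\item $q^\dagger$ is $C^1$ on $\cN$, and $\nabla q^\dagger(\bth)=\sum_{i\in\cI}\ba_i(\bX_i(\bth))$.
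\item If $\bar{\bth}\in\cN$ is stationary for $\cP^{dd,\dagger}_{mas}$, then $\bX(\bar{\bth})$ is stationary for $\cP^{dd}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:dual}.
\end{IEEEproof}

\subsection{DD-A and Its Local Convergence Analysis}

DD-A starts at $\bth^{(0)}\in\Theta$ and uses a diagonal matrix $\mathbf{D}$ of positive proximal weights. At iteration $k$, it finds any KKT pair $\bw_i^{(k)}=(\bx_i^{(k)},\bmu_i^{(k)})$ of each $\cP^{dd}_{sub,i}(\bth^{(k)})$. It then computes the minimizer $\hat{\bth}^{(k)}$ over $\bu\in\Theta$ of
\[
\tfrac12(\bu-\bth^{(k)})^T\mathbf{D}(\bu-\bth^{(k)})-(\bu-\bth^{(k)})^T\sum_{i\in\cI}\ba_i(\bx_i^{(k)})
\]
and sets $\bth^{(k+1)}=\bth^{(k)}+\gk(\hat{\bth}^{(k)}-\bth^{(k)})$.

\begin{theorem}\label{thm:4}
Let the data of $\cP^{dd}$ be $C^2$. Let $\bx^\ddagger$ be a stationary point with multipliers $\bth^\ddagger$ and $\bmu_i^\ddagger$ such that each $\bw_i^\ddagger=(\bx_i^\ddagger,\bmu_i^\ddagger)$ is nondegenerate for $\cP^{dd}_{sub,i}(\bth^\ddagger)$. There are a closed ball $\cB$ of positive radius centered at $\bth^\ddagger$ and neighborhoods $\cW_i$ of $\bw_i^\ddagger$ with the following property. If a run of DD-A has $\bth^{(k)}\in\cB$ and $\bw_i^{(k)}\in\cW_i$ for all $i$ and $k$, then:
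\begin{enumerate}
\item The sequence $\{\bth^{(k)}\}$ has a limit point, and each of its limit points is stationary for $\cP^{dd,\dagger}_{mas}$.
\item Along any subsequence on which $\bth^{(k)}$ converges, each $\bx_i^{(k)}$ converges to a point $\bar{\bx}_i\in\operatorname{int}(\cX_i)$, and $(\bar{\bx}_1,\dots,\bar{\bx}_I)$ is stationary for $\cP^{dd}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:dual}.
\end{IEEEproof}

\section{Comparisons}\label{sec:comp}

\begin{table}[t]
\centering
\caption{The two proofs of Theorem~\ref{thm:2}.}\label{tab}
\begin{tabular}{|p{1.9cm}|p{2.9cm}|p{2.6cm}|}
\hline
 & Proof in \cite{ZCT} & This paper\\
\hline
Master gradient & Differentiates the multipliers, then shows that their terms vanish & Holds the multipliers fixed\\
\hline
Its Lipschitz continuity & Assumed, or deduced from $C^3$ data & Deduced from $C^2$ data\\
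\hline
Convergence & Extends $f^\dagger$ and cites \cite[Theorem~2]{SFL} & Direct local argument\\
\hline
Stationarity of all limit points & Needs compact $\cY$ and Lipschitz $\bG_0$, $\nabla F_0$ & No extra condition\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the differences from \cite{ZCT}. We comment on three points.

\begin{enumerate}
\item \textbf{Hypotheses:} Assumptions~\ref{as:reg}--\ref{as:branch} follow from the assumptions with the same numbers in \cite{ZCT}. Assumption~5$'$ of \cite{ZCT} asks for an invertible gradient of a KKT function and does not mention strict complementarity. As printed in \cite[Definition~3]{ZCT}, that function uses the active set of its own argument. Its component for the $j$-th inequality thus equals $0$ where $\langle\bg\rangle_j=0$, and $\langle\bmu\rangle_j$ elsewhere.

Suppose that $j$ is active at the reference point. This component is then zero along each multiplier coordinate, and it takes at most two values along each coordinate of $\bx$. Every partial derivative of it that exists is zero, so the gradient cannot be invertible. The printed hypothesis therefore forces $\cA=\emptyset$. In that case the printed function agrees locally with \eqref{eq:k}, strict complementarity is vacuous, and our Assumption~\ref{as:nd} holds.

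The more useful reading holds the active set fixed, as in \eqref{eq:k}. The proof of \cite[Lemma~1]{ZCT} relies on the active set staying constant and the multipliers staying nonnegative. Strict complementarity secures both along the branch. Section~\ref{sec:ex} shows that without it the theorem is false under this reading.

\item \textbf{Convergence argument:} The analyses in \cite{SFL,FKLS} reach all limit points by showing that the whole sequence of directions $\dk$ tends to zero. In \cite{FKLS}, this rests on a H\"older estimate comparing the solutions of different approximate problems, derived from the Aubin property of their feasible sets. We never compare two such solutions. We compare each one with a single fixed point $\bz$, which is feasible for every approximate problem formed near the limit point in question. The only properties of $\bz$ that we need are strict inequalities, which persist by continuity alone. Multipliers of the approximate problems do not appear.

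\item \textbf{Origin of the ideas:} Lemma~\ref{lem:branch}, formula \eqref{eq:grad}, and the $C^2$ smoothness of the value function are classical \cite{Fiacco}; see \cite[Lemma~5.4]{LLWW} for a version of the lemma in decomposition. The descent estimate is the standard one for SCA \cite{SFL}. Obtaining a strictly feasible descent direction from a theorem of the alternative goes back to feasible direction methods \cite{Zoutendijk,TV}. Bounding path length by the decrease of the objective is familiar from gradient methods \cite{BT} and from trapping arguments of \L ojasiewicz type \cite{AMA}. Our contribution is to combine the last two devices so that they replace the sensitivity analysis of the SCA step.
\end{enumerate}

\section{Examples}\label{sec:ex}

The examples below show that Theorem~\ref{thm:2} fails if strict complementarity is deleted from Definition~\ref{def:nd}, even when all the further conditions of \cite{ZCT} are imposed. The cause is switching between branches, a danger also noted in \cite[Section~3]{LLWW}. In both examples $\bg_0$ and $\bh_i$ are absent, $\tau=0$, and
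\[
F_0(\bu;\by)=\nabla f_0(\by)^T(\bu-\by)+\tfrac12\|\bu-\by\|^2.
\]
The data are polynomial, $\cX_i$ and $\cY$ are compact, and all feasible points are regular.

\begin{example}\label{ex:1}
Let $I=1$, $\cX_1=[-2,2]$, $\cY=[-1,1]$, and
\[
f_0=\tfrac14y^4,\qquad f_1=-\tfrac12(x-y^2)^2,\qquad g_1=-x.
\]
The origin is stationary with multiplier $0$. Its KKT function $\bk=(y^2-x-\mu,\,-x)$ has an invertible gradient in $(x,\mu)$. The subproblem has two branches of KKT pairs through the origin, $(x,\mu)=(y^2,0)$ and $(x,\mu)=(0,y^2)$. They give $f^\dagger=y^4/4$ and $f^\dagger=-y^4/4$, respectively, so \cite[Assumption~6]{ZCT} holds for either branch.

Fix $\varepsilon\in(0,1/4]$ and start at $y^{(0)}=\varepsilon$. Let the solver return the first pair when $y^{(k)}\ge\varepsilon$ and the second pair otherwise. For $y^{(k)}\in[\varepsilon/2,2\varepsilon]$, the update is
\[
y^{(k+1)}=\begin{cases}
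y^{(k)}-\gk(y^{(k)})^3,&y^{(k)}\ge\varepsilon,\\
y^{(k)}+\gk(y^{(k)})^3,&y^{(k)}<\varepsilon.
\end{cases}
\]
Since $(y^{(k)})^2\le1/4$, the iterates never leave $[\varepsilon/2,2\varepsilon]$. For small $\varepsilon$, the whole run thus stays in any prescribed neighborhoods of the reference point. At any limit point $(\bar x,\bar y)$, we have $\bar y\in\operatorname{int}(\cY)$ and $\bar x\in\{0,\bar y^2\}$, and the $y$-derivative of the Lagrangian is $\pm\bar y^3\ne0$. Hence no limit point is stationary for $\cP^{pd}$ or for either master problem.
\end{example}

One might instead impose \cite[Assumption~6]{ZCT} on the value function formed from the solver's own choices. This does not restore the statement.

\begin{example}
Let $I=2$, $\cX_i=[-2,2]$, $\cY=[-1,1]^2$, and
\[
f_0=\tfrac12y_2^4,\qquad f_i=-\tfrac12(x_i-y_i^2)^2,\qquad g_i=-x_i.
\]
The reference point is again the origin. Let the solvers return $\bx=(y_1^2,0)$ when $y_1=y_2$, and $\bx=(0,y_2^2)$ otherwise. The resulting value function is the polynomial $f^\dagger=(y_2^4-y_1^4)/2$. At $\by^{(0)}=(\varepsilon,\varepsilon)$ we have $\nabla f_0(\by^{(0)})+\mathbf{p}^{(0)}=\zero$, so the run is constant. But $\nabla f^\dagger(\varepsilon,\varepsilon)=(-2\varepsilon^3,2\varepsilon^3)\ne\zero$, so its limit is not stationary for the master problem.
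\end{example}

\section{Conclusion and Future Work}\label{sec:con}

The local convergence of PD-A and DD-A follows from the implicit function theorem, the chain rule, and a direct argument at one limit point. That argument covers all limit points under the basic SCA assumptions. As in \cite{ZCT}, the theorems assume that the iterates remain near the reference point. It would be useful to know whether a warm-start rule like that of \cite{LLWW} lets PD-A dispense with this assumption or with strict complementarity.

\appendices

\section{Proof of Lemma~\ref{lem:branch}}\label{app:branch}

Fix $i$, and let $\cA$ and $\bk$ be as in Definition~\ref{def:nd} for the $i$-th subproblem. On some open set $\mathcal{O}$ containing $(\bw_i^\ddagger,\by^\ddagger)$, we have $\bx_i\in\operatorname{int}(\cX_i)$, $\langle\bmu_i\rangle_j>0$ for $j\in\cA$, and $\langle\bg_i(\bx_i,\by)\rangle_j<0$ for $j\notin\cA$. On $\mathcal{O}$, therefore, $\bw_i$ is a KKT triple if and only if $\bk(\bw_i,\by)=\zero$. Apply Fact~\ref{f:ift}, and intersect the $I$ resulting neighborhoods of $\by^\ddagger$.\hfill$\blacksquare$

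\section{Proof of Theorem~\ref{thm:1}}\label{app:thm1}

1) The function $f_i^\dagger$ is a composition of $C^1$ maps. Fix $\yb\in\cN$. Each positive component of $\mathbf{M}_i(\yb)$ stays positive near $\yb$, so its constraint stays active along the branch. Also, $\bh_i$ vanishes along the branch. Hence, for $\by$ near $\yb$,
\[
f_i^\dagger(\by)=L_i\big(\bX_i(\by),\mathbf{M}_i(\yb),\boldsymbol{\Lambda}_i(\yb),\by\big).
\]
Since $\nabla_{\bx_i}L_i(\bW_i(\yb),\yb)=\zero$, the chain rule gives \eqref{eq:grad} at $\yb$.

2) Let $\bnu$ be a multiplier of the master problem at $\yb$. The Lagrangian of $\cP^{pd}$ is $f_0+\bnu^T\bg_0+\sum_{i\in\cI}L_i$. At $\by=\yb$ and $\bw_i=\bW_i(\yb)$, its gradient in $\bx$ is zero, and by \eqref{eq:grad} its gradient in $\by$ is $\nabla f^\dagger(\yb)+\nabla\bg_0(\yb)\bnu$. So \eqref{eq:kkt1} for $\cP^{pd}$ is exactly \eqref{eq:kkt1} for the master problem. Feasibility and \eqref{eq:kkt2} are inherited from the subproblems and the master problem.\hfill$\blacksquare$

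\section{Proof of Lemma~\ref{lem:master}}\label{app:master}

\emph{1) Descent.} If $\yk$ is feasible, it lies in the convex set $\cC^{(k)}$. Then so does $\yn$, which is feasible because $\bg_0\preceq\bG_0(\cdot;\yk)$. Thus all iterates and all limit points are feasible. The optimality of $\yh$ gives
\begin{equation}\label{eq:vi}
\nabla F(\yh;\yk)^T(\bz-\yh)\ge0\quad\forall\bz\in\cC^{(k)}.
\end{equation}
Taking $\bz=\yk$ and using Assumption~\ref{as:F}, we get $\nabla\phi(\yk)^T\dk\le-c\|\dk\|^2$. If $\ell$ is a Lipschitz constant of $\nabla\phi$ on $\cK$, it follows that
\[
\phi(\yk)-\phi(\yn)\ge\big(c-\tfrac{\ell}{2}\gk\big)\gk\|\dk\|^2.
\]
Since $\gk\to0$ and $\phi$ is bounded on $\cK$, summation yields
\begin{equation}\label{eq:sum}
\textstyle\sum_k\gk\|\dk\|^2<\infty.
\end{equation}
In particular, $\|\yn-\yk\|^2\le\gk\|\dk\|^2\to0$.

\emph{2) A test point.} Suppose that a regular limit point $\yb$ is not stationary. We claim that some $\bz\in\cY$ satisfies
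\begin{equation}\label{eq:z}
\nabla\phi(\yb)^T(\bz-\yb)<0,\qquad\bG_0(\bz;\yb)\prec\zero.
\end{equation}
Otherwise, Fact~\ref{f:alt} gives a nonzero $(\alpha,\bnu)\succeq\zero$ with
\[
\psi(\bu)\triangleq\alpha\nabla\phi(\yb)^T(\bu-\yb)+\bnu^T\bG_0(\bu;\yb)\ge0\quad\forall\bu\in\cY.
\]
As $\psi(\yb)=\bnu^T\bg_0(\yb)\le0$, we get $\bnu\odot\bg_0(\yb)=\zero$, and $\yb$ minimizes $\psi$ on $\cY$. Hence
\[
\big(\alpha\nabla\phi(\yb)+\nabla\bg_0(\yb)\bnu\big)^T(\bu-\yb)\ge0\quad\forall\bu\in\cY.
\]
If $\alpha=0$, then $\yb$ is not regular. If $\alpha>0$, then $\yb$ is stationary with multiplier $\bnu/\alpha$. This proves the claim.

By \eqref{eq:z}, the identity $\nabla F(\yb;\yb)=\nabla\phi(\yb)$, and continuity, there is $\rho>0$ such that
\[
\nabla F(\bu;\by)^T(\bz-\bu)<0,\qquad\bG_0(\bz;\by)\prec\zero
\]
whenever $\bu\in\cY$ and $\by\in\cK$ are within distance $2\rho$ of $\yb$. In view of \eqref{eq:vi}, $\yh$ and $\yk$ cannot both be that close to $\yb$. So $\|\yk-\yb\|\le\rho$ implies $\|\dk\|\ge\rho$, and therefore implies
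\begin{equation}\label{eq:key}
\rho^2\gk\le\rho\,\|\yn-\yk\|\le\gk\|\dk\|^2.
\end{equation}

\emph{3) Trapping.} Since $\yb$ is a limit point and \eqref{eq:sum} holds, there is an index $s$ with
\[
\|\by^{(s)}-\yb\|\le\rho/2,\qquad\textstyle\sum_{k\ge s}\gk\|\dk\|^2\le\rho^2/2.
\]
If $\by^{(s)},\dots,\by^{(t)}$ are within distance $\rho$ of $\yb$, the second inequality in \eqref{eq:key} gives $\|\by^{(t+1)}-\by^{(s)}\|\le\rho/2$. Then $\by^{(t+1)}$ is within distance $\rho$ of $\yb$ as well. By induction, \eqref{eq:key} holds for all $k\ge s$. Summing it gives $\sum_{k\ge s}\gk\le1/2$, which contradicts \eqref{eq:step}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:2}}\label{app:thm2}

Take $\cN$ and $\cW_i$ from Lemma~\ref{lem:branch}. Let $\cB\subseteq\cN$ be a closed ball of positive radius centered at $\by^\ddagger$, and put $\cK=\cB\cap\cY$. The right side of \eqref{eq:grad} is $C^1$ on $\cN$, because $L_i$ is $C^2$ and $\bW_i$ is $C^1$. It is therefore Lipschitz on $\cB$, and so $\nabla f^\dagger$ is Lipschitz on $\cK$.

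For a run as in the theorem, Lemma~\ref{lem:branch}.2 gives $\bw_i^{(k)}=\bW_i(\yk)$. Hence $\mathbf{p}^{(k)}=\nabla f_{\cI}^\dagger(\yk)$ by \eqref{eq:grad}. The run thus lies in $\cK$ and obeys \eqref{eq:sca} with
\[
F(\bu;\by)=F_0(\bu;\by)+\nabla f_{\cI}^\dagger(\by)^T(\bu-\by)+\tfrac{\tau}{2}\|\bu-\by\|^2,
\]
which satisfies Assumption~\ref{as:F} for $\phi=f^\dagger$ on $\cK$. Part 1) follows from the compactness of $\cK$, Lemma~\ref{lem:master}, and Assumption~\ref{as:reg}.

If $\yk\to\yb$ along a subsequence, then $\yb\in\cN$ and $\bx_i^{(k)}=\bX_i(\yk)\to\bX_i(\yb)\in\operatorname{int}(\cX_i)$ along it. Part 2) now follows from Theorem~\ref{thm:1}.2.\hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:3} and~\ref{thm:4}}\label{app:dual}

Theorem~\ref{thm:3}.1 is \eqref{eq:grad} for the dual subproblems. Stationarity of $\bar{\bth}=(\tilde{\bmu},\tilde{\bla})\in\Theta$ means that $\nabla q^\dagger(\bar{\bth})^T(\bth-\bar{\bth})\le0$ for all $\bth\in\Theta$. At $\bx=\bX(\bar{\bth})$, this says that
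\[
\sum_{i\in\cI}\tilde{\bg}_i\preceq\zero,\qquad\tilde{\bmu}\odot\sum_{i\in\cI}\tilde{\bg}_i=\zero,\qquad\sum_{i\in\cI}\tilde{\bh}_i=\zero.
\]
The remaining KKT conditions of $\cP^{dd}$ are those of the subproblems. This proves Theorem~\ref{thm:3}.2.

For Theorem~\ref{thm:4}, take $\cN$ and $\cW_i$ from Lemma~\ref{lem:branch}, and a closed ball $\cB\subseteq\cN$ of positive radius centered at $\bth^\ddagger$. By Theorem~\ref{thm:3}.1, $\nabla q^\dagger$ is $C^1$ on $\cN$, hence Lipschitz on $\cK=\cB\cap\Theta$. By Lemma~\ref{lem:branch}.2, $\bx_i^{(k)}=\bX_i(\bth^{(k)})$. So DD-A is the iteration \eqref{eq:sca} with $\cC^{(k)}=\Theta$ and
\[
F(\bu;\bth)=\tfrac12(\bu-\bth)^T\mathbf{D}(\bu-\bth)-\nabla q^\dagger(\bth)^T(\bu-\bth),
\]
which satisfies Assumption~\ref{as:F} for $\phi=-q^\dagger$ on $\cK$. Every point of $\Theta$ is regular because $\bg_0$ is absent. The compactness of $\cK$ and Lemma~\ref{lem:master} give part 1). The continuity of $\bX$ and Theorem~\ref{thm:3}.2 give part 2).\hfill$\blacksquare$

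\begin{thebibliography}{99}

\bibitem{DW} G.~B. Dantzig and P.~Wolfe, ``Decomposition principle for linear programs,'' \emph{Oper. Res.}, vol.~8, no.~1, pp.~101--111, 1960.

\bibitem{Benders} J.~F. Benders, ``Partitioning procedures for solving mixed-variables programming problems,'' \emph{Numer. Math.}, vol.~4, pp.~238--252, 1962.

\bibitem{PC} D.~P. Palomar and M.~Chiang, ``A tutorial on decomposition methods for network utility maximization,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~24, no.~8, pp.~1439--1451, 2006.

\bibitem{Fiacco} A.~V. Fiacco, \emph{Introduction to Sensitivity and Stability Analysis in Nonlinear Programming}. New York: Academic Press, 1983.

\bibitem{DN} V.~DeMiguel and F.~J. Nogales, ``On decomposition methods for a class of partially separable nonlinear programs,'' \emph{Math. Oper. Res.}, vol.~33, no.~1, pp.~119--139, 2008.

\bibitem{LLWW} Y.~Lou, X.~Luo, A.~W\"achter, and E.~Wei, ``A decomposition framework for nonlinear nonconvex two-stage optimization,'' arXiv:2501.11700, 2025.

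\bibitem{ZCT} Y.~Zhai, Y.~Cui, and D.~H.~K. Tsang, ``Decomposition and successive decomposition methods and algorithms for nonconvex optimization,'' arXiv:2605.15594, 2026.

\bibitem{SFL} G.~Scutari, F.~Facchinei, and L.~Lampariello, ``Parallel and distributed methods for constrained nonconvex optimization---Part~I: Theory,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~8, pp.~1929--1944, 2017. Preprint version with P.~Song: arXiv:1410.4754.

\bibitem{FKLS} F.~Facchinei, V.~Kungurtsev, L.~Lampariello, and G.~Scutari, ``Ghost penalties in nonconvex constrained optimization: Diminishing stepsizes and iteration complexity,'' arXiv:1709.03384, 2017.

\bibitem{LLK} A.~Liu, V.~Lau, and B.~Kananian, ``Stochastic successive convex approximation for non-convex constrained stochastic optimization,'' arXiv:1801.08266, 2018.

\bibitem{FGH} K.~Fan, I.~Glicksberg, and A.~J. Hoffman, ``Systems of inequalities involving convex functions,'' \emph{Proc. Amer. Math. Soc.}, vol.~8, pp.~617--622, 1957.

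\bibitem{Zoutendijk} G.~Zoutendijk, \emph{Methods of Feasible Directions}. Amsterdam: Elsevier, 1960.

\bibitem{TV} D.~M. Topkis and A.~F. Veinott, Jr., ``On the convergence of some feasible direction algorithms for nonlinear programming,'' \emph{SIAM J. Control}, vol.~5, no.~2, pp.~268--279, 1967.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, no.~3, pp.~627--642, 2000.

\bibitem{AMA} P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, no.~2, pp.~531--547, 2005.

\end{thebibliography}
\end{document}
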